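# Convergence of the semi-blind ADMM to the global minimizer under a residual condition, with application to image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buccini, Donatelli and Ramlau proposed two ADMM algorithms, SeB-A and CSeB-A, for semi-blind inverse problems. They proved that unconstrained SeB-A reaches a stationary point if the penalty parameter is large and the iterates are bounded. We remove the boundedness assumption and give an explicit penalty threshold that does not depend on the starting point. We then treat both algorithms, with convex constraints, in Hilbert spaces. Under a bound on the residual they converge to the unique global minimizer, for every penalty parameter, from an explicit neighborhood. If the constraint sets are bounded and a second explicit inequality holds, they do so from every starting point for large penalties. Under the parameter choice of the original regularization theorem the residual bound holds at small noise, without a source condition. A deblurring example shows that its constant cannot be increased.

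## 1 Introduction

### 1.1 The problem at hand

In a semi-blind problem one seeks $f$ from
$$B(k,f)=g,$$
where $B$ is bilinear and only noisy versions $g_\delta$ and $k_\epsilon$ of the data and of the kernel are known. Building on Bleyer and Ramlau [2], Buccini, Donatelli and Ramlau [1] recover both unknowns by minimizing
$$J(k,f)=\underbrace{\|B(k,f)-g_\delta\|^2+\gamma\|k-k_\epsilon\|^2+\alpha\|f\|^2}_{h(k,f)}+\alpha^{\rm R}\mathcal R_f(f)+\beta\mathcal R_k(k)$$
over a convex set $\Omega=\Omega_k\times\Omega_f$. Their regularizers are total variations (TV), and $\alpha$ is their $\alpha^{\rm E}$.

### 1.2 Inspiring work

Two variants of the alternating direction method of multipliers (ADMM), with penalty parameter $\omega$, are proposed in [1]. The main theorem there gives convergence of SeB-A to a stationary point. The analysis is carried out in $\mathbb R^N$, without constraints and for large $\omega$, and it assumes bounded iterates. The variant used in the computations, CSeB-A, is left without a convergence result. Moreover, the regularization theorem of [1] concerns global minimizers, so it does not apply to an arbitrary stationary point.

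Most analyses of nonconvex ADMM [3, 4, 5] control the multipliers through a smooth block and a range condition. This condition fails for CSeB-A and for constrained SeB-A. The closest results that avoid it are the following.

- Lin, Yang, Chen and Ma [6] obtain convergence to a KKT point for large penalties. They assume a globally Lipschitz gradient, subtransversality at all KKT points, and the Kurdyka–Łojasiewicz property.
- Xie, Yang and Li [7] obtain local convergence for large penalties, for polyhedral regularizers and under a second-order condition.

Both results are finite dimensional, and neither treats the separate updates of $k$ and $f$. Global minimizers of nonlinear Tikhonov functionals can be computed by the TIGRA methods [8, 9], which rely on a source condition.

### 1.3 Results

Let $\rho$ be the norm of the residual at a stationary point, viewed as a bilinear form; see (1). We prove the following.

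1. In the setting of the main theorem of [1], SeB-A converges from every starting point once $\omega$ exceeds an explicit number. Boundedness is proved rather than assumed, and a class of nonconvex priors is allowed (Theorem 5).
2. If $\rho^2<\alpha\gamma$ and the priors are convex, SeB-A and CSeB-A converge strongly to the global minimizer, with constraints and in Hilbert spaces. This holds for every $\omega>0$ from an explicit neighborhood. It holds from every starting point if $\Omega$ is bounded, a second inequality is satisfied and $\omega$ is large (Theorem 8). No error bound, polyhedrality or Kurdyka–Łojasiewicz property is used.
3. Under the hypotheses of the regularization theorem of [1], item 2 applies at small noise for every $\gamma$ and every $\omega$, starting from the non-blind solution (Corollary 9).
4. For every $q>1$ and every $\omega$, there is a deblurring problem with $\rho=q\sqrt{\alpha\gamma}$ on which CSeB-A fails to converge even locally (Theorem 11).

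## 2 The continuous model

### 2.1 Formulation

All spaces are real Hilbert spaces. The operator $B\neq0$ is bilinear and bounded, with norm $\|B\|$, and we write $A_k=B(k,\cdot)$ and $A_f=B(\cdot,f)$. The parameters in $J$ are positive, and $\Omega_k,\Omega_f$ are nonempty, closed and convex.

Except in Theorem 5, we take $\mathcal R_k=\psi_k\circ D_k$ and $\mathcal R_f=\psi_f\circ D_f$. Here $D_k,D_f$ are bounded linear operators and $\psi_k,\psi_f$ are nonnegative, convex and Lipschitz. This includes isotropic TV on $\mathbb R^N$ and on $H^1$ of a bounded domain.

A point $x_*=(k_*,f_*)\in\Omega$ is *stationary* if $-\nabla h(x_*)$ is a subgradient at $x_*$ of $J-h+\iota_\Omega$, where $\iota_\Omega$ is the indicator function. For such a point we set $r_*=B(k_*,f_*)-g_\delta$ and
$$\rho=\sup_{\|k\|,\|f\|\le1}\langle r_*,B(k,f)\rangle\le\|B\|\,\|r_*\|,\qquad \sigma=\gamma-\frac{\rho^2}{\alpha},\qquad\Lambda=\|A_{f_*}\|.\tag{1}$$
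Given $(k,f)$, we write $\Delta k=k-k_*$, $\Delta f=f-f_*$ and
$$a=B(\Delta k,f_*),\quad b=B(k_*,\Delta f),\quad c=B(\Delta k,\Delta f),\quad e=a+b+c.\tag{2}$$
Thus $e=B(k,f)-B(k_*,f_*)$.

### 2.2 Theoretical analysis

The first statement is an optimality certificate of a kind familiar from matrix factorization [10].

**Proposition 1 (Global optimality).** *A stationary point with $\sigma>0$ is the unique minimizer of $J$ on $\Omega$.*

*Proof.* For $x=(k,f)\in\Omega$, stationarity gives
$$J(x)-J(x_*)\ge h(x)-h(x_*)-\langle\nabla h(x_*),x-x_*\rangle=\|e\|^2+2\langle r_*,c\rangle+\gamma\|\Delta k\|^2+\alpha\|\Delta f\|^2 .$$
Since $|\langle r_*,c\rangle|\le\rho\|\Delta k\|\|\Delta f\|$ and $\rho^2<\alpha\gamma$, this is positive for $x\ne x_*$. ∎

The next assumption contains the hypotheses of the regularization theorem of [1], with constraints added.

**Assumption R.** The operator $B$ is weakly sequentially continuous, $k_0\in\Omega_k$, and $B(k_0,f)=g_0$ is solvable in $\Omega_f$. The data satisfy $\|g_{\delta_n}-g_0\|\le\delta_n$ and $\|k_{\epsilon_n}-k_0\|\le\epsilon_n$. The parameter $\gamma$ is fixed, and
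$$\alpha_n\to0,\qquad\frac{\delta_n^2+\gamma\epsilon_n^2}{\alpha_n}\to0,\qquad\frac{\alpha^{\rm R}_n}{\alpha_n}\to1,\qquad\sup_n\frac{\beta_n}{\alpha_n}<\infty .$$
The $n$th functional $J_n$ is minimized over $\Omega_k\times t_n\Omega_f$, where $t_n>0$ and $(t_n-1)^2=o(\alpha_n)$.

One may take $t_n=1$; the factor serves for the flux constraint in Section 4. Minimizers exist by coercivity and weak lower semicontinuity. Let $f^\dagger$ be the solution of $B(k_0,f)=g_0$ in $\Omega_f$ that minimizes $\mathcal E(f)=\|f\|^2+\mathcal R_f(f)$. Let $f_n^0$ be the *non-blind solution*, that is, the minimizer of the strongly convex functional $J_n(k_{\epsilon_n},\cdot)$ on $t_n\Omega_f$.

**Proposition 2 (Small noise).** *Under Assumption R, minimizers of $J_n$ converge strongly to $(k_0,f^\dagger)$, and the associated numbers (1) satisfy $\sigma_n\to\gamma$. Also $f_n^0\to f^\dagger$.*

*Proof.* We follow the argument of [1, 2], keeping track of the residual. Let $(k_n,f_n)$ be either a minimizer or the pair $(k_{\epsilon_n},f_n^0)$, and let $r_n$ be its residual. Compare it with $(k_0,t_nf^\dagger)$ in the first case and with $(k_{\epsilon_n},t_nf^\dagger)$ in the second. Both comparison points have squared residual $o(\alpha_n)$. Dividing by $\alpha_n$ gives
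$$\frac{\|r_n\|^2+\gamma\|k_n-k_{\epsilon_n}\|^2}{\alpha_n}+\|f_n\|^2+\frac{\alpha_n^{\rm R}}{\alpha_n}\mathcal R_f(f_n)\le\mathcal E(f^\dagger)+\frac{\beta_n}{\alpha_n}\big(\mathcal R_k(k_0)-\mathcal R_k(k_n)\big)+o(1).$$
The right side is bounded above. Hence $r_n\to0$, $k_n\to k_0$ and $(f_n)$ is bounded. It follows that
$$\|r_n\|^2/\alpha_n+\mathcal E(f_n)\le\mathcal E(f^\dagger)+o(1).$$
Every weak cluster point of $(f_n)$ lies in $\Omega_f$ and solves $B(k_0,f)=g_0$. By weak lower semicontinuity it equals $f^\dagger$. Therefore $\mathcal E(f_n)\to\mathcal E(f^\dagger)$ and $\|r_n\|^2/\alpha_n\to0$, so $\sigma_n\to\gamma$. Both summands of $\mathcal E$ are weakly lower semicontinuous, so $\|f_n\|\to\|f^\dagger\|$ and the convergence is strong. ∎

## 3 Minimization algorithm

### 3.1 Formulation

Put $Lk=(k,D_kk)$ and $Mf=(f,D_ff)$. For $u=(\tilde k,\hat k)$ and $v=(\tilde f,\hat f)$ let
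$$\Phi(u)=\iota_{\Omega_k}(\tilde k)+\beta\psi_k(\hat k),\qquad\Psi(v)=\iota_{\Omega_f}(\tilde f)+\alpha^{\rm R}\psi_f(\hat f).$$

**Algorithm.** Given $\omega>0$ and $(u^0,f^0,\mu^0,\xi^0)$, compute for $j=0,1,\dots$
$$\begin{aligned}
v^{j+1}&=\operatorname{prox}_{\Psi/\omega}(Mf^j+\xi^j/\omega),\\
k^{j+1}&=\arg\min_k\ h(k,f^j)+\langle\mu^j,Lk\rangle+\tfrac\omega2\|Lk-u^j\|^2,\\
u^{j+1}&=\operatorname{prox}_{\Phi/\omega}(Lk^{j+1}+\mu^j/\omega),\\
f^{j+1}&=\arg\min_f\ h(k^{j+1},f)+\langle\xi^j,Mf\rangle+\tfrac\omega2\|Mf-v^{j+1}\|^2,\\
\mu^{j+1}&=\mu^j+\omega(Lk^{j+1}-u^{j+1}),\qquad\xi^{j+1}=\xi^j+\omega(Mf^{j+1}-v^{j+1}).
\end{aligned}\tag{3}$$

Scheme (3) covers three algorithms of [1].

- *SeB-A* has $D_k=D_f=I$ and $\psi_k=\psi_f=\|\cdot\|_{TV}$.
- *CSeB-A* has $D_k=D_f=D$, the discrete gradient, and $\psi_k(p)=\psi_f(p)=\sum_i\|p_i\|$.
- *Reduced SeB-A* has no constraints and omits $\tilde k,\tilde f$, so that $L=M=I$, $\Phi=\beta\mathcal R_k$ and $\Psi=\alpha^{\rm R}\mathcal R_f$. This is the algorithm analyzed in [1].

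In all cases $\|Lk\|\ge\|k\|$ and $\|Mf\|\ge\|f\|$. Since $\psi_k,\psi_f$ are continuous, the sum and chain rules apply. Thus $x_*$ is stationary exactly when it has a *multiplier pair*
$$\mu_*\in\partial\Phi(Lk_*),\quad\xi_*\in\partial\Psi(Mf_*),\quad\nabla h(x_*)+(L^*\mu_*,M^*\xi_*)=0.\tag{4}$$

Set $\nu^j=\mu^j+\omega(Lk^{j+1}-u^j)$ and $p^j=\xi^j+\omega(Mf^j-v^{j+1})$. The optimality conditions for (3) are
$$\begin{aligned}L^*\nu^j&=-\nabla_kh(k^{j+1},f^j),&\mu^{j+1}&\in\partial\Phi(u^{j+1}),\\ M^*\xi^{j+1}&=-\nabla_fh(k^{j+1},f^{j+1}),& p^j&\in\partial\Psi(v^{j+1}).\end{aligned}\tag{5}$$
We measure the $j$th step by $\eta_j\geq0$, where $\eta_j^2=\|Lk^{j+1}-u^j\|^2+\|Mf^j-v^{j+1}\|^2$. For $j\ge1$,
$$\operatorname{dist}(k^{j+1},\Omega_k)^2+\operatorname{dist}(f^j,\Omega_f)^2\le\eta_j^2.\tag{6}$$

### 3.2 Theoretical analysis: arbitrary data

Fix a reference point $(\bar k,\bar f)\in\Omega$ and subgradients $\bar\mu\in\partial\Phi(L\bar k)$, $\bar\xi\in\partial\Psi(M\bar f)$. Define
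$$P_j=\omega\|u^j-L\bar k\|^2+\tfrac1\omega\|\mu^j-\bar\mu\|^2,\qquad Q_j=\omega\|M(f^j-\bar f)\|^2+\tfrac1\omega\|\xi^j-\bar\xi\|^2,$$
$$T_1(k,f)=\tfrac12\langle\nabla_kh(k,f)+L^*\bar\mu,k-\bar k\rangle,\qquad T_2(k,f)=\tfrac12\langle\nabla_fh(k,f)+M^*\bar\xi,f-\bar f\rangle .$$
The first lemma is the classical estimate for convex ADMM [11], applied to each block separately.

**Lemma 3.** *For $j\ge0$,*
$$P_{j+1}\le P_j-\omega\|Lk^{j+1}-u^j\|^2-4T_1(k^{j+1},f^j),$$
$$0\le Q_{j+1}+4T_2(k^{j+1},f^{j+1})\le Q_j-\omega\|Mf^j-v^{j+1}\|^2 .$$

*Proof.* Subtract from each variable its reference value, which is $\bar\mu$ for $\nu^j$ and $\bar\xi$ for $p^j$. The multiplier updates and an expansion of the squares give
$$P_{j+1}+2\langle\mu^{j+1},u^{j+1}\rangle=\omega\|Lk^{j+1}+\mu^j/\omega\|^2=P_j-\omega\|Lk^{j+1}-u^j\|^2+2\langle\nu^j,Lk^{j+1}\rangle,\tag{7}$$
$$Q_{j+1}-2\langle\xi^{j+1},Mf^{j+1}\rangle=\omega\|v^{j+1}-\xi^j/\omega\|^2=Q_j-\omega\|Mf^j-v^{j+1}\|^2-2\langle p^j,v^{j+1}\rangle .$$
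By monotonicity of the subdifferentials, $\langle\mu^{j+1},u^{j+1}\rangle\ge0$ and $\langle p^j,v^{j+1}\rangle\ge0$. By (5), the other two inner products equal $-2T_1(k^{j+1},f^j)$ and $-2T_2(k^{j+1},f^{j+1})$. ∎

**Proposition 4 (Boundedness).** *All iterates of (3) are bounded, from any starting point, in each of the following cases:*

*(i) $0\in\Omega$ and $\omega>0$;*

*(ii) $\Omega$ is bounded and $\omega>\max\{\|A_{\bar k}\|^2,\|A_{\bar f}\|^2\}$ for some $(\bar k,\bar f)\in\Omega$.*

*Proof.* In case (i) take $(\bar k,\bar f)=0$. With $r=B(k,f)-g_\delta$, the data term contributes to $4T_1$ the amount
$$4\big\langle r,\,r-(B(\bar k,f)-g_\delta)\big\rangle\ge-\|B(\bar k,f)-g_\delta\|^2,$$
and similarly for $T_2$. Young's inequality gives a constant $C_0$ such that
$$4T_1(k,f)+4T_2(k,f')\ge2\gamma\|k\|^2+2\alpha\|f'\|^2-\|B(\bar k,f)-g_\delta\|^2-\|B(k,\bar f)-g_\delta\|^2-C_0 .$$
Take $(k,f,f')=(k^{j+1},f^j,f^{j+1})$ with $j\ge1$. In case (i) the two subtracted squares sum to $2\|g_\delta\|^2$. In case (ii), by (6), their sum is at most a constant plus $\omega'\eta_j^2$ for some $\omega'<\omega$. Put
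$$E_j=P_j+Q_j+\alpha\|f^j\|^2,\qquad S_j=\|k^{j+1}\|^2+\|f^j\|^2+\|f^{j+1}\|^2+\eta_j^2.$$
Lemma 3 yields constants $c_1,C_1>0$ with
$$E_{j+1}\le E_j+C_1-c_1S_j .$$

Suppose $S_j\le2C_1/c_1$. Then (5) bounds $L^*\mu^j$ and $M^*\xi^{j+1}$. For reduced SeB-A this bounds $\mu^j$ and $\xi^{j+1}$. In the other cases, the Lipschitz continuity of $\psi_k,\psi_f$ bounds the second components of $\mu^j$ and of $\xi^{j+1}=p^j+\omega M(f^{j+1}-f^j)$, and the first components are then bounded too. By the first equality in (7), $E_{j+1}\le C_2$, with $C_2$ independent of $j$ and of the starting point.

Hence $E_{j+1}\le\max\{E_j-C_1,C_2\}$ for all $j\geq1$, and $E_j\le C_2$ for large $j$. The multiplier updates then bound $k^j$ and $v^j$. ∎

In the next theorem the priors need not be convex or Lipschitz. Any minimizer may be chosen in the proximal steps, and stationarity refers to the limiting subdifferential.

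**Theorem 5 (Unconstrained model).** *Let $k,f\in\mathbb R^N$. Let $\mathcal R_k,\mathcal R_f$ be continuous and semialgebraic, with $\mathcal R(tz)\le\mathcal R(z)$ for $0\le t\le1$. Take a positive $\Gamma\ge\|g_\delta\|^2+\gamma\|k_\epsilon\|^2$ and set*
$$R_0^2=\frac{4\Gamma}{\min\{\alpha,\gamma\}},\qquad\ell=300\|B\|^2R_0^2+2\|B\|\|g_\delta\|+2\max\{\alpha,\gamma\}.$$
*If $\omega\ge80\ell$, then from every starting point all iterates of reduced SeB-A converge. The sequence $(k^j,f^j)$ has finite length, and its limit is a stationary point of $J$.*

The theorem applies to TV, and to $\sum_i\|D_if\|^p$ for rational $p\in(0,1)$.

*Proof. Step 1: an absorbing ball.* Take all reference values equal to zero. If $u$ is a proximal point of $s$, comparison with $tu$ for $t\uparrow1$ gives $\langle s-u,u\rangle\ge0$. This is the only property of the priors used in Lemma 3 and Proposition 4(i) when $L=M=I$. There we can take $C_0=2\gamma\|k_\epsilon\|^2$, $C_1=2\Gamma$ and $c_1=\min\{\alpha,\gamma\}$, so that $2C_1/c_1=R_0^2$.

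Differentiating twice gives
$$\|\nabla^2h(x)\|\le3\|B\|^2\|x\|^2+2\|B\|\|g_\delta\|+2\max\{\alpha,\gamma\}.$$
Thus $\nabla h$ is $\ell$-Lipschitz on the ball of radius $10R_0$. On the ball of radius $R_0$ we have $\|\nabla h\|\le2\gamma\|k_\epsilon\|+\ell R_0\le\omega R_0$.

If $S_j\le R_0^2$, then (5) and (7) give $P_{j+1}\le9\omega R_0^2$ and $Q_{j+1}\le2\omega R_0^2$. So we can take $C_2=12\omega R_0^2$. For large $j$ it follows that
$$\|u^j\|,\|f^j\|\le\sqrt{12}\,R_0,\qquad\|k^j\|,\|v^j\|\le(1+\sqrt2)\sqrt{12}\,R_0 .$$
Hence $(k^j,f^j)$, $y^j=(k^{j+1},f^j)$ and $z^j=(u^j,v^j)$ eventually lie in the ball of radius $10R_0$.

*Step 2: a perturbed proximal gradient step.* Let $\tau=1/\omega$ and
$$G^j=(G_k^j,G_f^j)=\big(\nabla_kh(k^{j+1},f^j),\nabla_fh(k^j,f^j)\big).$$
For $j\ge1$, (5) gives $\xi^j=-G_f^j$ and $\mu^{j}=\omega(u^{j-1}-u^{j})-G_k^{j-1}$. Eliminating the multipliers, we find for $j\ge2$
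$$y^j-z^j=(u^j-u^{j-1},0)-\tau(G^j-G^{j-1}),\tag{8}$$
$$z^{j+1}\in\operatorname{prox}_{\tau(J-h)}\big(z^j-\tau(\nabla h(z^j)+\varepsilon^j)\big),\qquad\varepsilon^j=G^j-\nabla h(z^j)+(0,G_f^j-G_f^{j-1}).\tag{9}$$
Put $s_j=\|z^{j+1}-z^j\|$ and $\pi_j=\|y^j-y^{j-1}\|$. For $j\ge j_0$, with $j_0$ large, we have $\|G^j-G^{j-1}\|\le\ell(2\pi_j+\pi_{j-1})$. By (8),
$$\pi_j\le2s_{j-1}+s_{j-2}+\tau\ell(2\pi_j+3\pi_{j-1}+\pi_{j-2}).$$

Define $w_{j_0}=\pi_{j_0}+\pi_{j_0+1}$ and $w_{j+1}=w_j/2+s_j$. We claim that $\pi_j\le3w_j$. This is clear for $j_0$ and $j_0+1$. For larger $j$ we have $2s_{j-1}+s_{j-2}\le2w_j$ and $w_{j-2}\le2w_{j-1}\le4w_j$. Induction gives $(1-2\tau\ell)\pi_j\le(2+30\tau\ell)w_j$, and the claim follows from $36\tau\ell\le1$.

For $j>j_0$ we obtain
$$\|G^j-G^{j-1}\|\le12\ell w_j,\qquad\|y^j-z^j\|\le2w_j,\qquad\|G^j-\nabla h(y^j)\|\le3\ell w_j,$$
and therefore $\|\varepsilon^j\|\le17\ell w_j$.

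*Step 3: descent.* Comparing $z^{j+1}$ with $z^j$ in (9) gives
$$J(z^{j+1})\le J(z^j)-\tfrac{\omega-\ell}2s_j^2+17\ell w_js_j.$$
Let $H(z,w)=J(z)+10\ell w^2$ and $\mathbf p^j=(z^j,w_j)$. From $w_js_j\le w_j^2/4+s_j^2$ and $w_{j+1}^2\le w_j^2/2+2s_j^2$ we get
$$H(\mathbf p^{j+1})\le H(\mathbf p^j)-\tfrac\ell2(s_j^2+w_j^2).$$
The optimality condition for (9) gives $\operatorname{dist}(0,\partial H(\mathbf p^{j+1}))\le C(s_j+w_j)$. Since $w_{j+1}-w_j=s_j-w_j/2$, the quantities $s_j+w_j$ and $\|\mathbf p^{j+1}-\mathbf p^j\|$ are comparable.

We now use [12, Theorem 2.9]. It states that, for continuous semialgebraic $H$, a bounded sequence with
$$H(\mathbf p^{j+1})+c\|\mathbf p^{j+1}-\mathbf p^j\|^2\le H(\mathbf p^j),\qquad\operatorname{dist}(0,\partial H(\mathbf p^{j+1}))\le C\|\mathbf p^{j+1}-\mathbf p^j\|$$
for some $c,C>0$ has finite length and converges to a critical point. So $z^j$ converges to a stationary point of $J$, and $\sum w_j<\infty$. The remaining assertions follow from Step 2. ∎

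### 3.3 Theoretical analysis: the global minimizer

From now on the reference point is a stationary point $x_*$ with $\sigma>0$, together with a multiplier pair. In the notation (2),
$$T_1=\langle e,a+c\rangle+\langle r_*,c\rangle+\gamma\|\Delta k\|^2,\qquad T_2=\langle e,e-a\rangle+\langle r_*,c\rangle+\alpha\|\Delta f\|^2.\tag{10}$$
Define
$$V_j=P_j+Q_j+2\|B(k_*,\Delta f^j)\|^2+2\alpha\|\Delta f^j\|^2,\qquad R_*=\frac{\sqrt{\Lambda^2+\sigma}-\Lambda}{\|B\|}.$$
The last two terms of $V_j$ compensate for the use of the old $f^j$ in the update of $k$. A similar device is used for convex coupled objectives in [13]. The terms of higher order will be absorbed by $\gamma\|\Delta k\|^2$ alone, so $R_*$ depends on $\alpha$ only through $\sigma$ and $\Lambda$.

**Lemma 6.** *Let $0<R<R_*$ and $d=\|B\|R$. Put $\gamma'=\gamma-d(2\Lambda+d)$, so that $\gamma'>\rho^2/\alpha$ and $q=\rho/\sqrt{\alpha\gamma'}<1$.*

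*(i) If $\|\Delta f^j\|\le R$, then $\omega\|\Delta f^{j+1}\|^2\le V_j$.*

*(ii) If also $\|\Delta f^{j+1}\|\le R$, then*
$$V_{j+1}\le V_j-\omega\eta_j^2-2(1-q)\big(\gamma'\|\Delta k^{j+1}\|^2+\alpha\|\Delta f^{j+1}\|^2\big).$$

*Proof.* Let $a,b,c,e$ belong to $(k^{j+1},f^j)$, and $a,b',c',e'$ to $(k^{j+1},f^{j+1})$. Put $s=\|\Delta k^{j+1}\|$, $y=\|\Delta f^j\|$ and $y'=\|\Delta f^{j+1}\|$. By Lemma 3 and (10),
$$P_{j+1}+Q_{j+1}\le P_j+Q_j-\omega\eta_j^2-W-U,\tag{11}$$
where
$$W=4\langle e,a+c\rangle+4\langle e',e'-a\rangle,\qquad U=4\gamma s^2+4\alpha y'^2-4\rho s(y+y').$$
Since $b=e-(a+c)$, we have
$$4\langle e,a+c\rangle\ge2\|a+c\|^2-2\|b\|^2.\tag{12}$$

(i) We have $4\langle e',e'-a\rangle\ge-\|a\|^2\ge-2\|a+c\|^2-2\|c\|^2$. With (12) this gives $W\ge-2\|b\|^2-2d^2s^2$. Young's inequality gives $U\ge4\sigma s^2-2\alpha y^2$. As $d^2<\sigma$, (11) yields $P_{j+1}+Q_{j+1}\le V_j$.

(ii) Expanding $b'=e'-(a+c')$ shows that
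$$4\langle e',e'-a\rangle=2\|b'\|^2+2\|e'+c'\|^2-2\|c'\|^2-2\|a+c'\|^2 .$$
Together with (12), $\|a\|\le\Lambda s$ and $\|c\|,\|c'\|\le ds$, this gives
$$W\ge2\|b'\|^2-2\|b\|^2+4\langle a,c-c'\rangle-4\|c'\|^2\ge2\|b'\|^2-2\|b\|^2-4(\gamma-\gamma')s^2 .$$
Now use $4\rho sy\le2q(\gamma's^2+\alpha y^2)$, and the same bound for $y'$. We find
$$W+U\ge2\|b'\|^2-2\|b\|^2+2\alpha(y'^2-y^2)+2(1-q)(\gamma's^2+\alpha y'^2).$$
Inserting this in (11) proves the claim. ∎

To treat arbitrary starting points, suppose that $\Omega_k$ and $\Omega_f$ lie in balls of radius $R_\Omega$ about zero. Set
$$d_\Omega=\sup_{f\in\Omega_f}\|A_{f-f_*}\|.$$

**Lemma 7.** *Let $0<\vartheta\le\sigma-d_\Omega^2/4$. There is a constant $C_\Omega$, depending only on $\|B\|,\gamma,R_\Omega,\vartheta$, with the following property. Let $k,k',f$ be arbitrary and*
$$t\ge\max\{\|k'-k\|,\operatorname{dist}(k',\Omega_k),\operatorname{dist}(f,\Omega_f)\}.$$
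*Put $s=\|k'-k_*\|$ and $\zeta=\|\Delta f\|-\frac\rho\alpha(s+\frac t2)$. Then*
$$T_2(k,f)+T_1(k',f)\ge\tfrac\vartheta4s^2+\alpha\zeta^2-C_\Omega t^2 .$$

*Proof.* Let $a,b,c,e$ belong to $(k,f)$, and $a',b,c',e'$ to $(k',f)$. We have $\langle r_*,c+c'\rangle\ge-\rho\|\Delta f\|(2s+t)$. Completing the square in (10) and using $\rho^2/\alpha<\gamma$ gives
$$T_2(k,f)+T_1(k',f)\ge S+\sigma s^2+\alpha\zeta^2-\gamma(ts+t^2/4),\tag{13}$$
where $S=\langle e,e-a\rangle+\langle e',a'+c'\rangle$. Let $t_0=\vartheta/(4\|B\|\sqrt\gamma)$.

Suppose first that $t\le t_0$. Then $d=\|A_{f-f_*}\|\le d_\Omega+\|B\|t_0$. Since $d_\Omega<2\sqrt\gamma$ and $\vartheta\le\gamma$, we get $\sigma-d^2/4\ge\vartheta/2$, and in particular $d<2\sqrt\gamma$. From $e'-e=B(k'-k,f)$ we obtain
$$S=\|e\|^2+\langle e,c'+a'-a\rangle+\langle B(k'-k,f),B(k'-k_*,f)\rangle\ge-\tfrac14(ds+\Lambda t)^2-(\Lambda+d)^2ts .$$
As $\Lambda\le\|B\|R_\Omega$, the right side of (13) is at least $\frac\vartheta2s^2+\alpha\zeta^2-C(ts+t^2)$, with $C$ depending only on $\|B\|,\gamma,R_\Omega$. Young's inequality completes this case.

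Suppose now that $t>t_0$. Then $s$, $\|\Delta k\|$ and $\|\Delta f\|$ are at most $2R_\Omega+2t\le(2+2R_\Omega/t_0)t$. Since $a'+c'=e'-b$,
$$S\ge-\tfrac14(\|a\|^2+\|b\|^2)\ge-\tfrac14\|B\|^2R_\Omega^2\big(\|\Delta k\|^2+\|\Delta f\|^2\big).$$
All negative terms in (13) are thus bounded by a multiple of $t^2$, and $\sigma\ge\vartheta$. ∎

These estimates lead to the main result.

**Theorem 8 (Convergence to the global minimizer).** *Let $x_*$ be a stationary point with $\rho^2<\alpha\gamma$, hence the unique global minimizer. Assume one of the following.*

*(a) The penalty $\omega>0$ is arbitrary, and $V_0<\omega R_*^2$ for some multiplier pair.*

*(b) The starting point is arbitrary, $\Omega$ is bounded, $d_\Omega^2<4\sigma$, and $\omega>16C_\Omega$.*

*Then the iterates of (3), in particular those of SeB-A and CSeB-A, satisfy*
$$\sum_{j\ge1}\big(\|k^j-k_*\|^2+\|f^j-f_*\|^2\big)<\infty .$$
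*Moreover $(u^j,v^j)\to(Lk_*,Mf_*)$ strongly, and $(\mu^j,\xi^j)$ converges weakly to a multiplier pair of $x_*$.*

*Proof.* In case (a), choose $0<R<R_*$ with $V_0\le\omega R^2$. Suppose $V_j\le V_0$. Then $\|\Delta f^j\|\le R$, and Lemma 6(i) gives $\|\Delta f^{j+1}\|\le R$. So Lemma 6(ii) applies and $V_{j+1}\le V_0$. By induction it applies for all $j$. Summation shows that $\eta_j$, $\|\Delta k^j\|$ and $\|\Delta f^j\|$ are square summable.

In case (b), put $Z_j=P_j+Q_j+4T_2(k^j,f^j)$. For $j\ge1$, Lemma 3 gives $Z_j\ge0$ and
$$Z_{j+1}\le Z_j-\omega\eta_j^2-4\big(T_2(k^j,f^j)+T_1(k^{j+1},f^j)\big).$$
For $j\ge2$, the two summands in
$$Lk^j-u^{j-1}=(u^j-u^{j-1})+(\mu^j-\mu^{j-1})/\omega$$
have a nonnegative inner product. Hence $\|Lk^j-u^j\|=\|\mu^j-\mu^{j-1}\|/\omega\le\eta_{j-1}$, and so $\|k^{j+1}-k^j\|\le\eta_j+\eta_{j-1}$.

By (6), Lemma 7 applies to $(k,k',f)=(k^j,k^{j+1},f^j)$ with $t=\eta_j+\eta_{j-1}$. It gives
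$$Z_{j+1}+8C_\Omega\eta_j^2\le Z_j+8C_\Omega\eta_{j-1}^2-(\omega-16C_\Omega)\eta_j^2-\vartheta\|\Delta k^{j+1}\|^2-4\alpha\zeta_j^2 .$$
Thus $\eta_j$, $\|\Delta k^j\|$ and $\zeta_j$ are square summable, and therefore so is $\|\Delta f^j\|$.

In both cases $\eta_j\to0$ gives the convergence of $u^j$ and $v^j$. The graph of a convex subdifferential is strongly–weakly sequentially closed. By (5), every weak cluster point of $(\mu^j,\xi^j)$ therefore satisfies (4). Since $\Delta f^j\to0$, Lemma 6(ii) holds for large $j$ with *every* multiplier pair. Hence $V_j$, and with it $\|\mu^j-\mu_*\|^2+\|\xi^j-\xi_*\|^2$, converges for every such pair. Opial's lemma gives weak convergence. ∎

**Remark.** The factor $4$ in (b) cannot be increased. Take scalars with $B(k,f)=kf$, $g_\delta=k_\epsilon=\gamma=1$ and zero priors. Let $\Omega=[-2,2]\times[-t,1]$ with $t>1$. By Proposition 2, the minimizer has $\sigma\to1$ and $d_\Omega\to1+t$ as $\alpha\to0$. At the point $\big(\frac{1-t}{1+t^2},-t\big)$ we have
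$$\partial_kh=0,\qquad\tfrac12\partial_fh=\frac{t^2-1}{(1+t^2)^2}-\alpha t>0$$
for small $\alpha$. This second stationary point yields a fixed point of (3) for every $\omega$, and $t$ may be arbitrarily close to $1$.

**Corollary 9 (Regularization by the algorithm).** *Let Assumption R hold.*

*(a) Fix any $\omega>0$, and start from $u^0=Lk_{\epsilon_n}$, $f^0=f_n^0$ and zero multipliers. For all large $n$, the iterates $(k_n^j,f_n^j)$ converge strongly to the unique global minimizer of $J_n$. Moreover,*
$$\lim_{n\to\infty}\ \sup_{j\ge1}\big(\|k_n^j-k_0\|+\|f_n^j-f^\dagger\|\big)=0 .$$

*(b) Let $\Omega$ be bounded and $4\gamma>\sup_{f\in\Omega_f}\|A_{f-f^\dagger}\|^2$. There are $\omega_1$ and $n_1$ such that, for all $\omega>\omega_1$ and $n\ge n_1$, the iterates converge strongly to that minimizer from every starting point.*

*Proof.* By Proposition 2, $\sigma_n\to\gamma$ and $\Lambda_n\to\|A_{f^\dagger}\|$. So the radii $R_*$ have a positive limit.

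(a) The gradient of $h$ at the $n$th minimizer tends to zero. The second components of the multipliers, when present, are $O(\alpha_n)$. By (4), the multipliers tend to zero. Hence $V_0\to0$, and Theorem 8(a) applies for large $n$.

Fix $R$ below the limit of $R_*$. In Lemma 6 we then have $q\to0$, and $\gamma'$ has a positive limit. The uniform statement follows from $\omega\|\Delta f^j\|^2\le V_0$ and $2(1-q)\gamma'\|\Delta k^j\|^2\le V_0$.

(b) The numbers $\sigma_n-d_{\Omega}^2/4$ have a positive limit. So $\vartheta$ and $R_\Omega$, and hence $C_\Omega$, can be chosen independently of large $n$. Apply Theorem 8(b). ∎

## 4 Example: image deblurring

### 4.1 Constraints

Let $B$ be periodic convolution on an $m\times m$ grid, and $N=m^2$. Let the priors be isotropic TV with periodic forward differences. Write $\operatorname{flux}(f)=\mathbf 1^tf$, and suppose $F=\operatorname{flux}(g_\delta)>0$. The constraint sets of [1] are
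$$\Omega_k=\{k\ge0:\operatorname{flux}(k)=1\},\qquad\Omega_f=\{f\ge0:\operatorname{flux}(f)=F\}.$$
Here $\rho$ is the largest modulus of the unnormalized discrete Fourier transform of $r_*$. The residual condition can thus be checked with one FFT.

**Corollary 10.** *For this model, SeB-A and CSeB-A in the form (3) have the following properties, from every starting point.*

*(a) For $\omega>\max\{1,F^2\}$ the iterates are bounded.*

*(b) If a stationary point satisfies $\gamma>F^2+\rho^2/\alpha$, it is the global minimizer, and the iterates converge to it for all $\omega>16C_\Omega$.*

*(c) Let Assumption R hold and $\gamma>\operatorname{flux}(g_0)^2$. Then at all sufficiently small noise levels the iterates converge to the global minimizer, for $\omega$ above a threshold independent of the noise.*

*Proof.* For convolution, $\|A_f\|\le\|f\|_1$. Part (a) therefore follows from Proposition 4(ii). Also $d_\Omega\le2F$, so (b) follows from Theorem 8(b). For (c), use Corollary 9(b) with $t_n=\operatorname{flux}(g_{\delta_n})/\operatorname{flux}(g_0)=1+O(\delta_n)$. ∎

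If $g_0$ is not constant, the problems in (c) are nonconvex for large $n$. Indeed, $J_n$ tends to $\|k*f-g_0\|^2+\gamma\|k-k_0\|^2$. At the pair of constant images, the Hessian of this limit in zero-flux directions is $2\gamma\|\Delta k\|^2-4\langle g_0,\Delta k*\Delta f\rangle$, which is indefinite.

### 4.2 A run that does not converge

**Theorem 11 (Sharpness of the residual condition).** *Let $q>1$ and $\underline\omega>0$. There is $\alpha>0$ such that, for every $\omega\ge\underline\omega$, some problem of Section 4.1 with $\gamma=\alpha$ has the following properties.*

*(a) It has exactly one stationary point, and there $\rho=q\sqrt{\alpha\gamma}$.*

*(b) There are starting points, arbitrarily close to a fixed point of CSeB-A, from which $(k^j,f^j)$ does not converge.*

*The grid and the TV weights depend on $\omega$.*

*Proof. Step 1: the problem.* Put $\rho=q\alpha$ and $\tau=1/\omega$. Take $\alpha$ so small that $\rho\le1/2$ and $2(\rho-\alpha)\le3\underline\omega$; it will be decreased in Step 2. Let $m\ge3$ be the least integer for which $\theta=2\sin(\pi/m)$ satisfies $\theta^2<2\tau(\rho-\alpha)$. Then $m\ge4$. Since $2\sin(\pi/m)\ge\sin(\pi/(m-1))$,
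$$\tfrac12\tau(\rho-\alpha)\le\theta^2<2\tau(\rho-\alpha).\tag{14}$$
Let $\phi_0=\mathbf 1/N$ and $\phi(i_1,i_2)=\frac2N\cos(2\pi i_1/m)$. Then
$$\phi_0*\phi_0=\phi_0,\qquad\phi*\phi=\phi,\qquad\phi_0*\phi=0,\qquad D^*D\phi=\theta^2\phi.$$
Take $k_\epsilon=\phi_0$, $g_\delta=\phi_0+\rho\phi$ and $\alpha^{\rm R}=\beta$. Set $x_*=(\phi_0,\phi_0)$. Every stationary point $x=(k,f)$ satisfies
$$\beta(\|k\|_{TV}+\|f\|_{TV})\le\max_\Omega\|\nabla h\|\;\|x-x_*\|.$$
TV is a norm on zero-flux vectors, so for large $\beta$ this forces $x=x_*$. A minimizer exists, so $x_*$ is stationary. Its residual is $-\rho\phi$, which proves (a).

*Step 2: a map of $\mathbb R^4$.* Define $X=(\kappa,y,\varphi,z)\mapsto X^+$ by
$$\begin{aligned}
\kappa^+&=\kappa-\theta y^+-\tau G_1,& y^+&=y+\theta\kappa^+,& G_1&=2\varphi(\kappa^+\varphi-\rho)+2\alpha\kappa^+,\\
\varphi^+&=\varphi-\theta z^+-\tau G_2,& z^+&=z+\theta\varphi^+,& G_2&=2\kappa^+(\kappa^+\varphi^+-\rho)+2\alpha\varphi^+.
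\end{aligned}\tag{15}$$
These equations determine $X^+$ smoothly from $X$, and $X$ polynomially from $X^+$. The map is therefore a diffeomorphism fixing $0$. Moreover,
$$|X|^2-|X^+|^2=|X-X^+|^2+2\tau(G_1\kappa^++G_2\varphi^+)\ge|X-X^+|^2-2\tau\rho^2 .$$

Suppose $|X^+|>|X|$. By (14), $|X-X^+|\le\theta r$ with $r^2=4q^2\alpha/(q-1)$. Hence $|\kappa^+|,|\varphi^+|\le r$ and $|\varphi|\le3r$, so $G_1,G_2=O(\alpha^{3/2})$. Also
$$|y^+|,|z^+|\le r+\frac\tau\theta\max_i|G_i|,\qquad\frac\tau\theta\le\Big(\frac2{\underline\omega(q-1)\alpha}\Big)^{1/2}.$$
Thus $|X^+|=O(\sqrt\alpha)$, with a constant depending only on $q$ and $\underline\omega$. For small $\alpha$, the ball $|X|\le1/6$ is therefore invariant for all $\omega\ge\underline\omega$.

*Step 3: orbits of (15) are runs of CSeB-A.* Let $(X_j)$ be an orbit in this ball, and put $\varphi_{-1}=\varphi_0$. Set
$$k^j=\phi_0+\kappa_j\phi,\qquad f^j=\phi_0+\varphi_j\phi,\qquad u^j=(k^j,0),\qquad v^{j+1}=\big(\phi_0+(2\varphi_j-\varphi_{j-1})\phi,\ 0\big),$$
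$$\mu^j=\big(0,\ \omega y_jD\phi/\theta\big),\qquad\xi^j=\big(-2\alpha\phi_0+\omega(\varphi_j-\varphi_{j-1})\phi,\ \omega z_jD\phi/\theta\big).$$
For $|t|\le1/2$ and any $t'$, the projection of $t'\phi_0+t\phi$ onto $\Omega_k=\Omega_f$ is $\phi_0+t\phi$. The inputs of the two shrinkage steps are uniformly bounded, so their outputs vanish for large $\beta$. This verifies the proximal steps of (3).

Next,
$$\nabla_kh(k^{j+1},f^j)=G_1\phi,\qquad\nabla_fh(k^{j+1},f^{j+1})=2\alpha\phi_0+G_2\phi.$$
The two equations in (5) and the multiplier updates therefore reduce to (15).

*Step 4: instability.* Suppose that $s\in\mathbb C$, $|s|>1$, solves
$$(s^2-1)^2+\theta^2s^4+2\tau s(s^2-1)(\alpha s-\rho)=0.\tag{16}$$
Then the linearization of (15) at $0$ has the solution
$$(\kappa_j,\varphi_j)=(s^{2j-1},s^{2j}),\qquad(y_j,z_j)=\frac{\theta s^2}{s^2-1}(\kappa_j,\varphi_j),$$
so $s^2$ is an eigenvalue. Substituting $s=(1+w)/(1-w)$ turns (16) into
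$$16w^2+\theta^2(1+w)^4+8\tau w(1+w)\big(\alpha(1+w)-\rho(1-w)\big)=0 .$$
The leading coefficient is positive. The coefficient of $w$ is $4\theta^2-8\tau(\rho-\alpha)$, which is negative by (14). A real polynomial with all roots in the closed left half-plane has no coefficients of opposite signs. So there is a root with $\operatorname{Re}w>0$. As $w=1$ is not a root, (16) has a solution with $|s|>1$.

By the center-stable manifold theorem [14, Theorem III.7], all orbits that remain in a small neighborhood of $0$ lie in one $C^1$ disc of positive codimension. Since the map is a diffeomorphism, the points whose orbits tend to $0$ form a null set. We may therefore choose $X_0$ outside this set and arbitrarily close to $0$.

Suppose that $(\kappa_j,\varphi_j)$ converged. Its limit would be $0$, because $y_j,z_j$ are bounded and have increments $\theta\kappa_{j+1},\theta\varphi_{j+1}$. Then (15) would give $X_j\to0$, a contradiction. ∎

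In these examples $\|B\|=\sqrt N$ and $\|B\|^2(\|g_\delta\|^2+\gamma\|k_\epsilon\|^2)=1+2\rho^2+\alpha$. The number $\ell$ of Theorem 5 can thus be taken the same for all of them, while $\omega$ is arbitrarily large. Hence no penalty threshold depending only on $\ell$ guarantees convergence of CSeB-A.

## 5 Conclusions and future work

- The main theorem of [1] holds for the unconstrained model without its boundedness assumption, with an explicit threshold that is the same for all starting points.
- When $\rho^2<\alpha\gamma$, constrained SeB-A and CSeB-A compute the global minimizer under either hypothesis of Theorem 8.
- At small noise, under Assumption R, the non-blind solution is an admissible starting point for every fixed $\omega$. The regularization theorem then applies to the computed iterates.

The thresholds $80\ell$ and $16C_\Omega$ have not been optimized, and the borderline case $\rho^2=\alpha\gamma$ is not treated. The problem in Theorem 11 depends on $\omega$. We do not know whether CSeB-A can fail for all large $\omega$ on one fixed deblurring problem.
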